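# A HALF-LOGARITHMIC LAW FOR WEIGHTED STATISTICAL SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm WSA of Zhang and Zhang [1] makes one statistical decision for each group of brother subtrees. One subtree is accepted and left unweighted, and the others receive a penalty. We ask what this rule can achieve when every weight and every significance level may be chosen freely.

The setting is a uniform m-ary tree with a goal at unknown depth N, independent observations of two known laws, and an evaluation function whose increments lie between two positive constants. Complexity is the expected number of expansions and observations.

Bounded weights always give exponential complexity. For nondecreasing φ ≥ 1, complexity O(Nφ(N)) is attainable if and only if some constant multiple of φ, composed with itself, dominates the logarithm. So if ψ is increasing and ψ(ψ(t)) = ln t, then O(Nψ(N)) is attainable and o(Nψ(N)) is not.

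## INTRODUCTION

Sequential tests were first used in heuristic search to prune subtrees (see [2]–[4]), at the risk of losing the goal. WSA [1] avoids this risk by replacing pruning with a finite weight, and a polynomial complexity is announced for it.

Closely related searches follow other rules. Backtracking with repeated noisy tests takes linear expected time [5]. Linear time is also possible with permanent advice, below a noise threshold [6]. Sequential decoding rewards good branches as well as penalizing bad ones [7]. Levin tree search slows every branch according to its probability [8]. Under restart strategies, not knowing the right cutoff costs a logarithmic factor [9]. These results do not say what the rule of WSA can achieve, and I know of no earlier lower bound covering all choices of its weights and tests.

This paper determines the attainable complexities up to constant factors, in the model described below. The cost per level is a functional square root of the logarithm. Inverses of such functions appear in circuit lower bounds [10]. Here the rate has matching upper and lower bounds. The result concerns the weighting rule, since a search free of that rule can be linear [5].

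## THE WEIGHTED METHOD WITH FREE PARAMETERS

The search space is an infinite uniform m-ary tree, m ≥ 2, with root x₀ and one goal at depth N ≥ 1. The subtree rooted at u is T(u).

Every node u ≠ x₀ has observations Y₀(u), Y₁(u), …. All observations are independent. Those of u have law P if T(u) contains the goal, and law Q otherwise. The laws are known, distinct and mutually absolutely continuous. Put ℓ = ln(dP/dQ) and assume that

κ = max(1, E_P|ℓ|, E_Q|ℓ|) < ∞.

Two normal laws with different means are an example.

The observation Y₀(u) is shown free when u is generated. The evaluation function f satisfies

1 ≤ f(u) − f(parent of u) ≤ b,

where the increment is a given function of u and Y₀(u). So f may itself carry information about the goal. The lower limit 1 is a choice of scale, and f = depth is the case b = 1.

The search always selects a node on OPEN with least

F(u) = f(u) + (sum of the weights given so far to u and its ancestors).

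It stops if that node is the goal, and otherwise expands it. An expanded node is *eligible* if all its proper ancestors have been decided. Between expansions, two operations are allowed:

- Draw a new observation of a child of an eligible node.
- *Decide* an eligible, undecided node. This accepts one child, which gets weight 0, and gives every other child u a finite weight w(u) ≥ 0.

This is the decision rule of step (6) of the algorithm in [1], with the tests and weights left open. A *schedule* is any rule for performing these operations and breaking ties. It may be randomized, may delay decisions, and may use everything seen so far.

Each expansion and each draw costs one unit. The complexity C(N) of a schedule is its largest expected cost over the goals at depth N.

## THE COMPLEXITY OF THE METHOD

All proofs are given in the Appendix.

**Theorem 1:** If no weight exceeds w, then C(N) ≥ m^(N/(b+w) − 1), whatever tests are used.

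The case w = 0 is algorithm A. In this model, therefore, a fixed additive weight does not give the polynomial bound announced in [1], even with decreasing significance levels. The weights must be unbounded. The next theorem limits what they can then achieve.

**Theorem 2:** There is c > 0, depending only on b and κ, such that for every schedule and all positive integers N and N′,

C(N) ≥ cN ln N′  or  C(N′) ≥ cNN′.

The same holds for the average over a uniformly placed goal.

Informally, s observations per level leave errors of probability exponentially small in s, so the search can only afford weights exponential in s. The brothers rejected in the first N levels therefore come back at an evaluation exponential in s. From then on each of them costs a constant per level, because it always has an unweighted continuation.

This obstruction is the only one.

**Theorem 3:** Let φ: [1,∞) → [1,∞) be nondecreasing. A schedule with C(N) = O(Nφ(N)) exists if and only if, for some constant B ≥ 1,

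Bφ(Bφ(t)) ≥ ln t for all t ≥ 1.  (∗)

When (∗) holds, the implied constant depends only on m, b, P, Q and B.

The classical piecewise construction gives a continuous increasing function with ψ(ψ(t)) = ln t for t ≥ 1:

- ψ(t) = t − ½ for ½ ≤ t ≤ 1,
- ψ(t) = ½ + ln t for 1 ≤ t ≤ √e,
- ψ(t) = exp ψ(ln t) for t ≥ √e.

It grows faster than every power of ln t and more slowly than exp((ln t)^ε) for every ε > 0.

**Corollary:**

(i) Some schedule has C(N) = O(Nψ(N)). Every schedule has C(N) ≥ (c/2)Nψ(N) for infinitely many N. In particular, no schedule has C(N) = O(N(ln N)^k) for any k.

(ii) If the depth N ≥ 2 is known in advance, the optimal complexity is Θ(N ln N).

Part (i) also holds for every other increasing solution of ψ(ψ(t)) = ln t.

The schedule behind Theorem 3 tests whether a branch contains the goal at all, and it draws observations on demand. Both features can be given up at the price of a power of ψ. A *comparison* at v is a procedure that names one child of v. It must be reliable when the goal lies strictly below v, and nothing is required of it otherwise.

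**Theorem 4:** For every ε > 0, a schedule using only comparisons attains C(N) = O(Nψ(N)^(1+ε)). Another such schedule attains O(Nψ(N)^(b+ε)) and never draws more observations of a node u than it has expanded nodes in T(u).

## ALGORITHM WSA(φ)

Let φ satisfy (∗). Fix the least j₀ with 2^(j₀) ≥ 4b², and shift f so that f(x₀) = 2^(j₀). For j ≥ j₀ put

λ = 3bB,  p_j = min(φ(2^j/(2b)), 2^j),  U_j = ⌈λp_j⌉ + 2,  V_j = 4m·2^j·U_j.

For s ≥ 1, an *s-test* of u is Wald's sequential probability ratio test on new observations of u, with log-likelihood thresholds ±8s ln 2. The node *passes* if the test favours P. Each error probability is at most 2^(−8s), and the expected number of draws is O(s) under either law [11].

*Round j* is the part of the search that selects nodes with 2^j ≤ F < 2^(j+1). To *postpone* u to round J is to give it the weight that makes F(u) = 2^J.

(1) Put x₀ on OPEN and set j = j₀. This first round has no leader. Go to (3).

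(2) Begin round j. Its *heads* are the nodes on OPEN with F < 2^(j+1). Apply a j-test to every head. If some head passes, apply a V_j-test to the first one that does. If it passes again, it is the *leader*. In all other cases the round has no leader.

(3) If every node on OPEN has F ≥ 2^(j+1), increase j by one and go to (2).

(4) Select a node v with least F. Stop if it is the goal. Otherwise expand it.

(5) Choose s and J as follows.

- (a) If there is a leader and v is in its subtree, set s = J = U_j.
- (b) If there is a leader and v is outside its subtree, set s = 1 and J = V_j.
- (c) If there is no leader, set s = J = V_j.

(6) Apply an s-test to each child of v. Accept the first child that passes, or the first child if none passes. Postpone the others to round J. Go to (3).

## CONCLUSIONS

In the model considered, the rule of WSA costs exponential time with bounded weights and Θ(N ln N) with weights tuned to one known depth. Across all depths, its attainable costs per level are exactly those satisfying (∗).

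The lower bound uses two features of the rule: decisions are final, and each decision spares one child. The proof of Theorem 2 still applies, with b + w₀ in place of b, if the spared child may receive a weight of at most w₀. It does not cover rewards that stop F from increasing, revised decisions, or unbounded penalties on all children of a node.

## APPENDIX

### The proof of Theorem 1

A node of depth k always has F ≤ f(x₀) + (b+w)k, while the goal has F ≥ f(x₀) + N. Hence all nodes of depth less than N/(b+w) are expanded before the goal is selected. ∎

### The proof of Theorem 2

**Lemma:** When a node z is selected, the subtree of any generated node u contains at least (F(z) − F(u))/b expanded nodes.

*Proof.* Descend from u, taking the accepted child at a decided node and any child at an expanded, undecided node. After passing k expanded nodes we reach a node z′ on OPEN. No new weight has been met, so F(z) ≤ F(z′) ≤ F(u) + bk. ∎

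Let x = (x₀, x₁, …) be a uniformly random infinite path. Run the schedule with no goal, with law P on x and law Q elsewhere. Let σ_N be the time at which x_N is selected. No child of x_N is generated before σ_N, so up to that time this is the search with goal x_N.

Write Nθ(N) for the expected cost up to σ_N. Then 1 ≤ θ(N) ≤ C(N)/N. We may assume that θ(N) and θ(N′) are finite.

**Claim:** There is K = K(b,κ) such that, if Kθ(N) ≤ N and N′ ≥ max(N, e^(Kθ(N))), then Kθ(N′) > N.

Write θ = θ(N) and set

d = ⌈b(32θ+1)⌉ ≤ 34bθ,  S = 64κd,  M = 32bθe^S.

Choose K ≥ 68b so large that 4(b+M) ≤ e^(Kθ) for all θ ≥ 1. The hypotheses then give d ≤ N/2 and N′ ≥ 4(b+M).

Consider the n = ⌈N/2⌉ indices i with 0 ≤ i < N/2. The expected cost up to σ_N is at most 2nθ. Regard a path as a word in m letters, and let x^(i) be x with its (i+1)-st letter shifted cyclically. The map x ↦ x^(i) preserves the uniform law. Let y_i be the node of x^(i) at depth i+1. It is a brother of x_(i+1), and the subtrees T(y_i) are disjoint.

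We discard three kinds of index.

*Late decisions.* Call i *prompt* if x_i is decided before any node of T(x_i) of depth at least i+d is selected. Since x_N is such a node, a prompt decision precedes σ_N.

If i is not prompt, some such node z is selected by time σ_N while x_i is undecided. No node of T(x_i) is then decided, so F(z) − F(y_i) ≥ d − b. By the Lemma, T(y_i) contains at least 32θ expanded nodes. The expected number of indices that are not prompt is therefore at most 2nθ/(32θ) = n/16.

*Strong evidence.* For prompt i, let L_i be the log-likelihood ratio of x against x^(i), computed from all observations seen when x_i is decided. Only nodes of these two paths strictly below x_i contribute. At that time, draws below x_i have been possible only at its children. Free observations below x_i have been seen only down to depth i+d.

Hence |L_i| ≤ Z_i, where Z_i is the sum of |ℓ| over:

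- all draws at children of x_i before σ_N;
- the 2d observations Y₀ of the two paths at depths i+1, …, i+d.

Each draw counts for at most one i. Given x and the past, its value of |ℓ| has mean at most κ. Thus

E Σ_i Z_i ≤ 2κnθ + 2κnd ≤ 4κnd.

The expected number of indices with Z_i > S is at most n/16.

*Heavy weights.* Call i *heavy* if it is prompt, L_i ≤ S and w(y_i) > M. For fixed x, this event H is determined by the history up to and including the decision at x_i. The usual change of measure at a stopping time [11] gives

Pr_(x^(i))(H) = E_x[e^(−L_i); H] ≥ e^(−S) Pr_x(H).

When the true path is x^(i), the node y_i lies on it. On H, this node receives a weight above M before any node of depth N in T(x_i) is selected. Averaging over x gives

Pr(i is heavy) ≤ e^S Pr(x_(i+1) has weight above M at time σ_N).

Apply the Lemma with u = x₀ and z = x_N. It shows that the total weight on the path to x_N at time σ_N has mean at most 2bnθ. So the expected number of heavy indices is at most e^S·2bnθ/M = n/16.

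Altogether, the expected number of discarded indices is at most 3n/16. By Markov's inequality, with probability at least ½ there remain at least n/2 ≥ N/4 indices. For each of them, x_i is decided before σ_N and w(y_i) ≤ M. At time σ_(N′) we therefore have

F(x_(N′)) − F(y_i) ≥ (N′ − i) − b − M ≥ N′/4.

By the Lemma, each of these disjoint subtrees T(y_i) then contains at least N′/(4b) expanded nodes. Hence θ(N′) ≥ N/(32b), which proves the Claim.

If Kθ(N) ≤ ln N, the Claim with N′ = N gives Kθ(N) > N, a contradiction. So Kθ(N) > ln N for every N.

Now take any N and N′ with Kθ(N) ≤ ln N′. Then N′ > N. If Kθ(N) ≤ N, the Claim gives Kθ(N′) > N. Otherwise

Kθ(N′) > ln N′ ≥ Kθ(N) > N.

The theorem follows with c = 1/K. ∎

### The proof of Theorem 3

**Necessity.** Suppose C(N) ≤ DNφ(N) for all N. Given t ≥ 1, put N′ = ⌊t⌋ and N = ⌊Dφ(N′)/c⌋ + 1. Then C(N′) < cNN′, so Theorem 2 gives Dφ(N) ≥ c ln N′. With B = D/c + 1 we have N ≤ Bφ(t), and

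ln t ≤ 1 + ln N′ ≤ Bφ(N) ≤ Bφ(Bφ(t)).

**Sufficiency.** We analyse WSA(φ) for a fixed goal at depth N.

*The parameters.* By (∗) and monotonicity, for all s, t ≥ 1,

Bφ(t) ≥ s  or  Bφ(s) ≥ ln t.  (1)

Taking s = t gives Bφ(t) ≥ ln t. Put t_j = 2^j/(2b). Since t_j ≥ 2^(j/2), we have ln t_j ≥ j/3. Hence

λp_j ≥ j.  (2)

In particular, j+2 ≤ U_j ≤ V_j. We also need

J ≥ U_j implies λp_J ≥ 2^j,  (3)

J ≥ V_j implies p_J ≥ 4m·2^j·p_j.  (4)

Statement (4) follows from (2) applied to J. Statement (3) is immediate if p_J = 2^J, and follows from (2) if p_j = 2^j. In the remaining case, Bφ(t_j) = Bp_j < J/3 ≤ ln t_J. Then (1) gives Bp_J = Bφ(t_J) ≥ t_j, which implies (3).

Before it is weighted, a child generated in round j has F < 2^(j+1) + b ≤ 2^(j+2). So postponement always uses a positive weight, and WSA(φ) is a schedule.

*The number of strands.* A *strand* starts at the root or at a rejected node and follows accepted children. Let h_j be the number of strands whose first node has F ≤ 2^j.

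At the start of round j, each of these strands has exactly one node on OPEN, and that node is a head because b ≤ 2^j. Every other node on OPEN has been postponed to a later round. During round j only these strands advance, each by at most 2^j expansions. In the leader's subtree, only the leader's strand advances.

Thus round j postpones at most m2^j nodes to round U_j and at most m2^j·h_j nodes to round V_j. This gives

h_J ≤ 1 + Σ_(j: U_j ≤ J) m2^j + Σ_(j: V_j ≤ J) m2^j·h_j.

We show by induction that h_J ≤ μp_J, where μ = 2 + 4mλ. By (3), the first sum is at most 2mλp_J. By (4), the induction hypothesis and the monotonicity of p_j, the second is at most μp_J/2. Since p_J ≥ 1, the induction closes.

*The cost of a round.* Charge 1 for an expansion and s for an s-test. Tests use new observations, so the expected cost is at most a constant times the expected charge. A round j with a leader has charge

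O(2^j·h_j + j·h_j + V_j + 2^j·U_j) = O(2^j·p_j).

Any round j has charge O(2^j·h_j·V_j) = O(16^j), because p_j ≤ 2^j.

*Errors.* Let E_J be the event that a node of the solution path is postponed to round J. Suppose this happens in round j < J.

In cases (a) and (c), a J-test has erred at a child of a node of the solution path. At most 2^j nodes of that path are expanded in round j, so there are at most m2^j such tests.

In case (b), a head other than the leader lies on the solution path. No head is an ancestor of another, so the leader is off the path and has wrongly passed its J-test.

Therefore

Pr(E_J) ≤ Σ_(j<J) (m2^j + 1)·2^(−8J) ≤ 2m·2^(−7J).  (5)

Call a round j ≥ j₀+2 *exceptional* if it is reached and either it has no leader or 2^j ≥ 2bN. We show that this has probability O(2^(−7j)).

Until the search stops, OPEN contains a node of the solution path. At the start of round j this node is a head, unless E_J occurs for some J > j. If it is a head and no test in step (2) errs, it becomes the leader. Those tests have total error probability at most (μ2^j + 1)·2^(−8j). Together with (5), this bounds the first possibility.

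Now let 2^j ≥ 2bN. Unless E_J occurs for some J ≥ j−1, every generated node of the solution path has F ≤ 2^(j−2) + bN < 2^j, and round j is not reached. So (5) bounds the second possibility too.

*The total.* The first two rounds have charge O(1). The exceptional rounds have expected charge Σ_j O(16^j·2^(−7j)) = O(1). Every other round reached has a leader and satisfies 2^j < 2bN, so that p_j ≤ φ(N). Their charges sum to O(Nφ(N)). All constants depend only on m, b, P, Q and B. ∎

### The function ψ and the proof of the Corollary

The identity ψ(ψ(t)) = ln t is checked directly on [1,e] and extends by the recursion. The function ψ is piecewise smooth, and

ψ′(t) = ψ′(ln t)·ψ(t)/t for t > √e.

Induction along the recursion gives ψ(t) ≤ t − ½ and ψ′ ≤ 1. Hence ψ(t) ≤ t/√e for t ≥ √e, and then ψ(t) ≤ t^(1/√e) for large t. It follows that ψ′(t) → 0, and so tψ′(t)/ψ(t) = ψ′(ln t) → 0.

Thus ψ(t) = t^(o(1)), and ψ(kt) ~ ψ(t) for every fixed k > 0. Since ln ψ(t) = ψ(ln t), we obtain

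ψ(t^k) = ψ(t)^(1+o(1)).  (6)

We also obtain ψ(t) = exp((ln t)^(o(1))) and ln t = ψ(ψ(t)) = ψ(t)^(o(1)). These are the growth statements made earlier.

For (i), the function φ = max(1,ψ) satisfies (∗), which gives the upper bound. For large N′, put N = ⌊ψ(N′)⌋. Then ln N′ ≥ ψ(N), so Theorem 2 gives

C(N) ≥ cNψ(N)  or  C(N′) ≥ (c/2)N′ψ(N′).

Both N and N′ tend to infinity, which gives the lower bound. This argument uses only monotonicity and the functional equation. No power of the logarithm satisfies (∗), which gives the last assertion.

For (ii), the lower bound is Theorem 2 with N′ = N. For the upper bound, take φ(t) = 1 + ln N for t ≤ N and φ(t) = t for t > N. This function satisfies (∗) with B = 1, so the constant in Theorem 3 does not depend on N. ∎

### The proof of Theorem 4

Fix a set G with P(G) > Q(G). Draw equally many observations of each child of v, and name a child with the most observations in G. By Hoeffding's inequality, O(s) draws per child give error at most 2^(−8s) when the goal is strictly below v. Call this an *s-comparison*.

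Keep j₀ and the normalization f(x₀) = 2^(j₀). Put δ = min(1, ε/(1+b)) and q_j = ψ(2^j)^δ, so that 1 ≤ q_j ≤ 2^j. Let W_j be the least integer J ≥ j+2 with q_J ≥ 4m·2^j·q_j.

For large j it suffices that ψ(2^J) ≥ 8^(j/δ). Applying ψ shows that this is equivalent to J ln 2 ≥ ψ(8^(j/δ)). Hence (6) gives

W_j = O(ψ(2^j)^(1+δ)).

Decide a node v with 2^j ≤ F(v) < 2^(j+1) by a W_j-comparison, using the first r_j = O(W_j) paid observations of each child. Postpone the rejected children to round W_j. These rules define a final evaluation F* on the whole tree, independent of when the decisions are made. At all times F ≤ F*.

Counting strands for F* as before gives

h_J ≤ 1 + Σ_(j: W_j ≤ J) m2^j·h_j,

and so h_J ≤ 2q_J by induction. Thus at most 2^(j+1)·q_j nodes have 2^j ≤ F* < 2^(j+1).

As in (5), the probability that the solution path is postponed to round J is at most 2^(−7J). Consequently

Pr(F*(goal) ≥ 2^j) = O(2^(−7j)) whenever 2^j ≥ 2bN and j ≥ j₀+2.  (7)

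*The first schedule* decides each node as soon as it is expanded. Every expanded node v has F*(v) ≤ F*(goal), and costs O(W_j) if 2^j ≤ F*(v) < 2^(j+1).

*The second schedule* waits. Put d_j = ⌈log_m r_j⌉ + 1. Decide an eligible, undecided node v with 2^j ≤ F(v) < 2^(j+1) as soon as the least evaluation on OPEN exceeds F(v) + b·d_j. By then all nodes within d_j levels below v have been expanded. So the subtree of each child contains at least r_j expanded nodes, as required.

Charge the draws of this decision to v. Charge the expansion of a node u to the highest undecided node v on the path from the root to u. If v ≠ u, then v is eligible, so F(u) ≤ F(v) + b·d_j and u lies within b·d_j levels below v. Hence the total charge to v is O(m^(b·d_j)) = O(W_j^b).

Whenever v is charged, all its proper ancestors are decided and F(v) is at most the least evaluation on OPEN. So again F*(v) = F(v) ≤ F*(goal).

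Let β = 1 for the first schedule and β = b for the second. In both cases the cost is at most

Σ_(j: 2^j ≤ F*(goal)) O(2^j·q_j·W_j^β).

The j-th term is O(2^j·ψ(2^j)^(β+ε)), which is O(4^j). By (7), the terms with 2^j ≥ 2bN contribute O(1) in expectation. The others sum to O(Nψ(2bN)^(β+ε)) = O(Nψ(N)^(β+ε)). ∎
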